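# SHARP CONVERGENCE RATES FOR HUBER SMOOTHING IN OPTIMAL CONTROL OF STATIC ELASTOPLASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of Huber-type smoothing is determined for an optimal control problem of static plasticity with kinematic hardening in primal form. For a fixed load the states converge like $1/\gamma$ in the smoothing parameter $\gamma$. Under quadratic growth, optimal controls converge at least like $\gamma^{-1/2}$, and this rate cannot be improved. For every admissible domain, constant Lamé moduli with Poisson ratio above $-1/4$ and a small cost for the volume load, problems with a smooth unique minimizer and quadratic growth are constructed in which a Hölder continuous hardening modulus produces any prescribed exact order in $(1/2,1)$. In the examples of order below $4/7$, the adjoint plastic strains converge weakly but not strongly. On this family, no concave radial smoothing that respects the yield bound approximates the optimal state and control with a better worst-case order in its Lipschitz constant. For homogeneous isotropic materials, in contrast, quadratic growth and an $H^2$ displacement imply order one.

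**Key words.** optimal control, elastoplasticity, variational inequality of the second kind, Huber regularization, convergence rates, lower bounds

## 1. Introduction

We ask how well an optimal control problem of static elastoplasticity is approximated by its Huber-type smoothing. Both are taken from de los Reyes et al. [2016], cited below as [RHM]. A body $\Omega\subset\mathbb R^3$ is fixed along $\Gamma_D$ and loaded by a control $z=(f,g)\in U:=L^2(\Omega;\mathbb R^3)\times L^2(\Gamma_N;\mathbb R^3)$. Its displacement $u$ lies in $V:=H^1_D(\Omega;\mathbb R^3)$. Its plastic strain $p$ lies in the space $Q$ of symmetric trace-free $L^2$ matrix fields. For $\ell\in V'$, the state $W=(u,p)\in Z:=V\times Q$ solves

$$a(W,Y)+(\varrho,q)=\langle\ell,\psi\rangle\quad\text{for all }Y=(\psi,q)\in Z,\qquad \varrho\in\sigma_0\,\partial|p|\ \text{ a.e.},\tag{1.1}$$

where $\sigma_0>0$ is the yield stress and $a(W,Y)=(\mathbb C(\varepsilon(u)-p),\varepsilon(\psi)-q)+(\mathbb Hp,q)$. With $\langle Rz,\psi\rangle=(f,\psi)+(g,\psi)_{\Gamma_N}$, the control problem is

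$$\text{Minimize}\quad J(u,z)=\tfrac12\|u-u_d\|^2+\tfrac{\nu_1}2\|f\|^2+\tfrac{\nu_2}2\|g\|^2\quad\text{s.t. (1.1) with }\ell=Rz.\tag{1.2}$$

A smoothing replaces the inclusion in (1.1) by

$$\varrho=h(p)=H(|p|)\,p/|p|.\tag{1.3}$$

We call $h$ *admissible with constant* $L\ge1$ if $H:[0,\infty)\to[0,\sigma_0]$ is concave and $H(t)\le Lt$. The smoothing $h_\gamma$ of [RHM] is a $C^1$ modification of $H(t)=\min(\gamma t,\sigma_0)$, recalled in Section 3, and has $L=\gamma$. We write $G,G_\gamma:V'\to Z$ for the exact and smoothed solution operators, and $\mathcal J,\mathcal J_\gamma$ for the reduced objectives.

In [RHM], the proof of Theorem 4.3 gives the order $\gamma^{-1/2}$ for the states, and Theorem 4.4 gives convergence of controls without a rate. The adjoint plastic strain $\mathbf r_\gamma$ and the multiplier $\pi_\gamma$ are shown to converge weakly along subsequences. We determine how far these three statements can be improved.

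To obtain rates we use the quadratic growth condition

$$\mathcal J(z)\ge\mathcal J(\bar z)+c_0\|z-\bar z\|^2\quad\text{for all }z\in\mathcal B,\tag{1.4}$$

where $c_0>0$, and $\mathcal B$ is either a closed ball around $\bar z$ or $U$. We denote by $\bar W=(\bar u,\bar p)$ the state of $\bar z$, and by $z_\gamma$ an arbitrary minimizer of $\mathcal J_\gamma$ over $\mathcal B$.

**Theorem 1.1** (Upper bounds). *Under Assumption 2.1, the following holds for large $\gamma$.*

*(a) $\|G_\gamma\ell-G\ell\|_Z\le C/\gamma$, with $C$ independent of $\ell\in V'$.*

*(b) Condition (1.4) implies $\|z_\gamma-\bar z\|\le C\gamma^{-1/2}$.*

*(c) Suppose in addition that $\mathbb C$ is constant and isotropic and that $\mathbb H=k\mathbb I$ with constant $k$. Then $\|z_\gamma-\bar z\|=o(\gamma^{-1/2})$. If $\bar u\in H^{1+\tau}(\Omega;\mathbb R^3)$ with $0<\tau\le1$, then $\|z_\gamma-\bar z\|\le C\gamma^{-1/(2-\tau)}$.*

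Our main result shows that the square root in (b) is unavoidable once the hardening modulus may vary, however slightly.

**Theorem 1.2** (Sharpness). *Let Assumptions 2.1 and 2.2 hold, so that $\mathbb C$ is constant and isotropic with $3\lambda+\mu>0$, and $\mathbb H=k\mathbb I$. Let $0<k_1<k_2$ and $\nu_2>0$ be given, and let $\nu_1>0$ be sufficiently small.*

*There are $u_d,\bar u,\bar f\in C_c^\infty(\Omega;\mathbb R^3)$ such that, for every measurable $k:\Omega\to[k_1,k_2]$, the control $\bar z=(\bar f,0)$ has the state $(\bar u,0)$ and satisfies (1.4) with $\mathcal B=U$ and $c_0=\frac14\min(\nu_1,\nu_2)$. Moreover:*

*(a) For each $\beta\in(1/2,1)$ there is a Hölder continuous $k$, of class $C^1$ if $\beta>2/3$, such that*
$$c\gamma^{-\beta}\le\|z_\gamma-\bar z\|\le C\gamma^{-\beta}\quad\text{for all large }\gamma.$$

*(b) For each positive function $\varpi$ with $\varpi(\gamma)\to0$ there is a continuous $k$ such that*
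$$\limsup_{\gamma\to\infty}\ \gamma^{1/2}\|z_\gamma-\bar z\|/\varpi(\gamma)=\infty.$$

*(c) If $\beta<4/7$, the modulus in (a) can be chosen such that $\mathbf r_\gamma$ and $\pi_\gamma$ converge weakly in $Q$, but neither converges strongly along any sequence $\gamma\to\infty$.*

The loss cannot be avoided by choosing another admissible function $H$.

**Theorem 1.3** (Other smoothings). *In the setting of Theorem 1.2 there is $c>0$ with the following property. For every admissible $h$ with constant $L$ there is $k\in C^\infty(\overline\Omega;[k_1,k_2])$ such that every global minimizer $z_h$ of the smoothed problem, with its smoothed state $W_h$, satisfies*
$$\|z_h-\bar z\|+\|W_h-\bar W\|_Z\ge cL^{-1/2}.$$

The mechanism is as follows. Huber smoothing moves the yield surface in strain space by an amount proportional to $(2\mu+k(x))/\gamma$. In the examples, the optimal strain lies on this surface throughout a solid torus, and leaving it is penalized at first order. The smoothed minimizer therefore tries to follow the oscillations of $k$, although the exact minimizer does not depend on $k$. The lower bounds rely on this biactive set of positive measure. They concern global minimizers of the smoothed problems, not arbitrary stationary points.

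The closest earlier work is Schiela and Wachsmuth [2013], who obtain sharp rates for smoothing in optimal control of the obstacle problem. There the smoothed equation is scalar and semilinear, whereas here the nonsmoothness acts on the gradient. For inequalities of the second kind, Gwinner [2020, Theorem 3.10] proves a state error of square-root order, and Meyer and Weymuth [2020] estimate discretization errors of optimal controls. For the dual form of (1.2), Herzog et al. [2012] prove convergence of a viscoplastic regularization, and Betz and Meyer [2015] give sufficient conditions for quadratic growth. We know of no earlier lower bounds for the regularization error of (1.2).

Parts (a) and (b) of Theorem 1.1 are elementary. That regular multipliers improve penalty estimates is familiar from contact problems, see Chouly and Hild [2013]. The use of (1.4) in (b) and (c) follows Bonnans and Shapiro [2000, Section 4.4].

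Sections 2 and 3 fix assumptions and recall known facts. Section 4 proves the upper bounds. The examples are constructed in Section 5, and Theorem 1.2 is completed in Sections 6 and 7. Section 8 proves Theorem 1.3.

**Notation.** Unmarked norms and inner products are those of $L^2$. We write $\varepsilon^D$ for the deviatoric strain, $x_+=\max(x,0)$, and $\odot$ for the symmetrized dyadic product. The displacement component of $G$ is $G^u$. For $u\in V$ we set
$$s=|\varepsilon^D(u)|,\qquad N(u)=\varepsilon^D(u)/s,$$
with $N(u)=0$ where $s=0$. Cylindrical coordinates are $(r,\varphi,x_3)$, with unit vectors $e_r,e_\varphi,e_3$ and origin in $\Omega$.

## 2. Standing assumptions

**Assumption 2.1** (As in [RHM]). *The domain $\Omega$ is bounded and Lipschitz. Its boundary is the disjoint union of a closed part $\Gamma_D$ of positive measure and of $\Gamma_N$, and $\Omega\cup\Gamma_N$ is Gröger regular. The tensors $\mathbb C,\mathbb H$ are measurable, bounded, symmetric and uniformly coercive. Moreover, $\nu_1,\nu_2>0$ and $u_d\in L^2(\Omega;\mathbb R^3)$.*

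From Section 5 on we also require the following.

**Assumption 2.2** (Material in the examples). *We have $\mathbb C\varepsilon=\lambda\operatorname{trace}(\varepsilon)I+2\mu\varepsilon$ with constants $\mu>0$ and $3\lambda+\mu>0$, and $\mathbb H=k(x)\mathbb I$ with $0<k_1\le k\le k_2$.*

The condition on $\lambda$ means that the Poisson ratio exceeds $-1/4$. For isotropic materials we abbreviate
$$\kappa=2\mu+k,\qquad \kappa_i=2\mu+k_i,\qquad s_Y=\sigma_0/(2\mu).$$

## 3. Known results

Let $\gamma\ge\max(1,1/\sigma_0)$, and let $I_\gamma=\{t:|\gamma t-\sigma_0|\le\frac1{2\gamma}\}$. This interval has length $\gamma^{-2}$. The smoothing of [RHM] is given by $H_\gamma(t)=\sigma_0\gamma t/m_\gamma(t)$, where
$$m_\gamma(t)=\sigma_0+\tfrac\gamma2\big(\gamma t-\sigma_0+\tfrac1{2\gamma}\big)^2\ \text{ on }I_\gamma,\qquad m_\gamma(t)=\max(\sigma_0,\gamma t)\ \text{ elsewhere}.$$
Thus $H_\gamma(t)=\min(\gamma t,\sigma_0)$ outside $I_\gamma$. Since $m_\gamma$ is convex and nondecreasing, $H_\gamma'=\sigma_0\gamma(m_\gamma-tm_\gamma')/m_\gamma^2$ decreases from $\gamma$ to $0$. Hence $h_\gamma$ is admissible.

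**Lemma 3.1** ([RHM, Theorems 4.2–4.4 and 6.1, proofs of Proposition 6.2 and Lemma 6.4]). *The maps $G,G_\gamma$ are Lipschitz uniformly in $\gamma$, and the smoothed control problems have global minimizers. For a local minimizer $z_\gamma$ with state $(u_\gamma,p_\gamma)$ there is $(w_\gamma,\mathbf r_\gamma)\in Z$ such that $w_\gamma=\nu_1f_\gamma$ and, with $\pi_\gamma=h_\gamma'(p_\gamma)\mathbf r_\gamma$,*
$$a(Y,(w_\gamma,\mathbf r_\gamma))+(\pi_\gamma,q)=-(u_\gamma-u_d,\psi)\quad\text{for all }Y=(\psi,q)\in Z.\tag{3.1}$$
*If $z_\gamma\to\bar z$, then $(w_\gamma,\mathbf r_\gamma,\pi_\gamma)$ is bounded in $Z\times Q$. Each weak accumulation point satisfies $\sigma_0\mathbf r=|\bar p|\pi+\vartheta\bar\varrho$ for some $\vartheta\in L^2(\Omega)$, and $\mathbf r=0$ where $|\bar\varrho|<\sigma_0$.*

Every admissible $h$ is monotone and Lipschitz. The existence of states and of global minimizers therefore follows in the same way for all of them.

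For isotropic materials the plastic strain is given by the classical radial return. We call $(u,p,z)$ *equilibrated* if
$$(\mathbb C\varepsilon(u)-2\mu p,\varepsilon(\psi))=\langle Rz,\psi\rangle\quad\text{for all }\psi\in V.\tag{3.2}$$
The smoothed state system consists of (3.2) and $\kappa p+h(p)=2\mu\varepsilon^D(u)$. The latter means
$$p=P(\varepsilon(u)):=t(s,k)N(u),\qquad\text{where}\quad \kappa t+H(t)=2\mu s.\tag{3.3}$$
For (1.1) one has instead $t=t_\infty(s)=\frac{2\mu}\kappa(s-s_Y)_+$. The following properties are immediate from (3.3).

- The map $P$ is Lipschitz with respect to $\varepsilon^D$, with constant $2\mu/\kappa<1$.
- The function $t$ is convex and nondecreasing in $s$, with $t(0,k)=0$ and $t\ge t_\infty$.
- As functions of $k$, $t$ is nonincreasing and $\kappa t$ is nondecreasing. In particular $|\partial_kt|\le t/\kappa$.

## 4. Upper bounds

**Lemma 4.1.** *Let $t_\gamma$ solve (3.3) for $H=H_\gamma$, and put $\rho=1+\kappa/\gamma$. Then*
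$$\Big|t_\gamma(s)-\frac{2\mu s}{\kappa+\gamma}-t_\infty(s/\rho)\Big|\le\gamma^{-2}\qquad\text{and}\qquad t_\gamma\le t_\infty+C/\gamma.$$

*Proof.* For $H(t)=\min(\gamma t,\sigma_0)$, the solution of (3.3) is $2\mu s/(\kappa+\gamma)\le\sigma_0/\gamma$ if $s\le\rho s_Y$, and $t_\infty(s)$ otherwise. In both cases it equals $2\mu s/(\kappa+\gamma)+t_\infty(s/\rho)$. The increasing bijections $\kappa t+H(t)$ and $\kappa t+H_\gamma(t)$ agree outside $I_\gamma$. Hence the values of their inverses either coincide or both lie in $I_\gamma$. ∎

*Proof of Theorem 1.1.*

*Step 1. Part (a):* Let $e=p_\gamma$ where $\gamma|p_\gamma|<\sigma_0+\frac1{2\gamma}$, and $e=0$ elsewhere. Then $|e|\le C/\gamma$, and $h_\gamma(p_\gamma)$ is a subgradient of $\sigma_0|\cdot|$ at $p_\gamma-e$. Test the difference of the state equations with $W_\gamma-W-(0,e)$. Monotonicity of the subdifferential gives
$$a\big(W_\gamma-W,\;W_\gamma-W-(0,e)\big)\le0.$$
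Since $a$ is bounded and coercive, $\|W_\gamma-W\|_Z\le C\|e\|$.

*Step 2. Part (b):* The controls $z_\gamma$ are bounded, because $\mathcal J_\gamma(z_\gamma)\le\mathcal J_\gamma(\bar z)$. By (a), $|\mathcal J_\gamma-\mathcal J|\le C/\gamma$ on bounded sets. Therefore $c_0\|z_\gamma-\bar z\|^2\le\mathcal J(z_\gamma)-\mathcal J(\bar z)\le C/\gamma$.

*Step 3. Part (c):* Now $\rho$ is constant. Let $z$ range over a bounded set, and let $(u,p)=G_\gamma Rz$ and $\hat u=u/\rho$. Write $P_\infty$ for the return map of (1.1), and set $\Theta\varepsilon=\kappa\mathbb C\varepsilon-4\mu^2\varepsilon^D$. Lemma 4.1 gives, uniformly in $\Omega$,
$$\mathbb C\varepsilon(u)-2\mu p=\mathbb C\varepsilon(\hat u)-2\mu P_\infty(\varepsilon(\hat u))+\gamma^{-1}\Theta\varepsilon(\hat u)+O(\gamma^{-2}).\tag{4.1}$$

For a symmetric field $S\in H^1$, let $z_1=(f_1,g_1)$ consist of $-\operatorname{div}S$ and the normal trace of $S$. Then $\langle Rz_1,\psi\rangle=(S,\varepsilon(\psi))$. Put
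$$\delta=\|S-\Theta\varepsilon(\bar u)\|,\qquad\eta=(1+\|S\|_{H^1})/\gamma,\qquad z'=z-z_1/\gamma,$$
and suppose that $\delta$ and $\eta$ are small.

We have $\|\hat u-\bar u\|_V\le C(\|z-\bar z\|+1/\gamma)$. By (4.1), $\hat u$ is thus the exact displacement for a load within $C(\delta+\|z-\bar z\|+1/\gamma)/\gamma$ of $Rz'$ in $V'$. Up to an error of the same order, $u=G^uRz'+\kappa\bar u/\gamma$. Expanding the squares in $J$ yields
$$\mathcal J_\gamma(z)=\mathcal J(z')+c_\gamma+O\big(\eta\|z'-\bar z\|+\eta^2+\delta/\gamma\big),$$
where $c_\gamma=\gamma^{-1}[\kappa(\bar u-u_d,\bar u)+\nu_1(\bar f,f_1)+\nu_2(\bar g,g_1)]$ does not depend on $z$.

By (b), both $z_\gamma'$ and $\bar z+z_1/\gamma$ lie in $\mathcal B$. From $\mathcal J_\gamma(z_\gamma)\le\mathcal J_\gamma(\bar z+z_1/\gamma)$ and (1.4) we obtain
$$\|z_\gamma-\bar z\|\le C\big(\eta+\sqrt{\delta/\gamma}\big).$$
Fixing $S$ with arbitrarily small $\delta$ proves the first claim. If $\bar u\in H^{1+\tau}$, extension and mollification at scale $\epsilon$ provide $S$ with $\delta\le C\epsilon^\tau$ and $\|S\|_{H^1}\le C\epsilon^{\tau-1}$. Take $\epsilon=\gamma^{-1/(2-\tau)}$. ∎

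**Remark 4.2.** On $\{p=0\}$ we have $|h_\gamma(p_\gamma)|\le\gamma|p_\gamma-p|$. Hence $\|\varrho\|_{L^2(\{p=0\})}\le(\gamma+C)\|W_\gamma-W\|_Z$. So the order in (a) is exact unless $\varrho$ vanishes on the elastic zone.

## 5. A family of model problems

The examples rest on the following displacement, which is constructed in Appendix A. Let $\mathcal Lu=\operatorname{div}\mathbb C\varepsilon(u)$.

**Lemma 5.1.** *There are compact solid tori $B\subset\operatorname{int}T$ and $T\subset\Omega\cap\{r>0\}$ around the $x_3$-axis, and an axisymmetric $\bar u\in C_c^\infty(\operatorname{int}T;\mathbb R^3)$ with $\bar u\cdot e_\varphi=0$, such that $D=\varepsilon^D(\bar u)$ and $N=N(\bar u)$ satisfy:*

*(a) $|D|=s_Y$ on $B$, and $|D|<s_Y$ elsewhere.*

*(b) On $B$, $N$ agrees with a smooth symmetric field $N^0$ on $T$ with $2(N^0)^2=I-e_\varphi\otimes e_\varphi$. In particular $Ne_\varphi=0$ on $B$.*

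*(c) $D:\varepsilon(\mathcal L\bar u)>0$ on $B$.*

By axial symmetry, $De_\varphi$ is parallel to $e_\varphi$ everywhere. For $\zeta=\zeta(\varphi)$, the two terms in $\varepsilon^D(\zeta\bar u)=\zeta D+r^{-1}\zeta'e_\varphi\odot\bar u$ are therefore orthogonal. This gives
$$|\varepsilon^D(\zeta\bar u)|^2=\zeta^2|D|^2+\frac{(\zeta')^2|\bar u|^2}{2r^2},\qquad N:\varepsilon(\zeta\bar u)=\zeta|D|.\tag{5.1}$$

We define
$$\bar f=-\mathcal L\bar u,\quad A=-2\mu\,\varepsilon(\bar f),\quad\alpha=A:N,\quad\theta=\frac\mu{2\kappa_2},\quad\Delta=\frac{k_2-k_1}{2\mu},\quad\epsilon_0=\frac{(\theta\Delta)^2}4.$$
Let $B_\delta=\{|D|>s_Y-\delta\}$. By compactness there is $\delta_0\in(0,s_Y/2]$ with $\alpha>0$ on $B_{\delta_0}$. Choose an axisymmetric $\chi\in C_c^\infty(\operatorname{int}B;[0,1])$ such that
$$\int_B(1-\chi)\alpha\le\frac{\epsilon_0}2X,\qquad X:=\int_B\chi\alpha>0.\tag{5.2}$$
Finally, set
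$$\xi=\theta\chi\alpha,\qquad u_d=\bar u-\nu_1\big(\mathcal L\bar f+\operatorname{div}(\xi N)\big).$$
By Lemma 5.1(a), $(\bar u,0)$ is the exact state of $\bar z=(\bar f,0)$ for every $k$.

For an equilibrated triple $(u,p,z)$ we write $v=u-\bar u$, $\bar J=J(\bar u,\bar z)$, and
$$E^2=\|v\|^2+\nu_1\|f-\bar f\|^2+\nu_2\|g\|^2,\qquad\mathcal E=\|z-\bar z\|+\|v\|_V+\|p\|.$$
Testing (3.2) with $\bar f$ gives $(f-\bar f,\bar f)=-(v,\mathcal L\bar f)+(p,A)$. With the definition of $u_d$, we arrive at the identity
$$J(u,z)-\bar J=\tfrac12E^2+\nu_1\int_T\big(A:p-\xi N:\varepsilon(v)\big).\tag{5.3}$$
This is an expansion of the Lagrangian, in the spirit of Betz and Meyer [2015]. We use it together with the elementary estimates
$$|N(u)-N|\le C|\varepsilon(v)|\ \text{ on }B_{\delta_0},\qquad0\le s-s_Y-N:\varepsilon(v)\le C|\varepsilon(v)|^2\ \text{ on }B.\tag{5.4}$$

From now on, constants are independent of $\gamma$, $h$ and $k$, unless a particular $k$ has been fixed. We assume $\gamma\ge\max(1,1/\sigma_0,\kappa_2)$ and put
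$$s_\gamma=s_Y(1+\kappa/\gamma),\qquad d_k=2\mu\int_TA:D-s_Y\int_B\xi\kappa.$$

**Proposition 5.2.** *Let $\nu_1$ be sufficiently small. Then every $z\in U$, with $(u,p)=G_\gamma Rz$, satisfies*
$$\mathcal J_\gamma(z)-\bar J\ge\frac{\nu_1d_k}\gamma+\frac14E^2+\nu_1\int_B\xi\,|s-s_\gamma|-\frac C{\gamma^2}.$$
*This includes the case $\gamma=\infty$ of the exact problem, which is the growth statement of Theorem 1.2.*

*Proof.* By Lemma 4.1,
$$p=\frac{2\mu}{\kappa+\gamma}\varepsilon^D(u)+t^+N(u)+O(\gamma^{-2}),\qquad t^+=\frac{2\mu}{\kappa\rho}(s-s_\gamma)_+.$$
Since $\rho\le2$, we have $2\theta(s-s_\gamma)_+\le t^+\le(s-s_Y)_+$. Consequently $t^+\le|\varepsilon(v)|$ everywhere, and $t^+\le|\varepsilon(v)|^2/\delta_0$ outside $B_{\delta_0}$. With (5.4) and $\alpha>0$ on $B_{\delta_0}$, this gives
$$A:p\ge\frac{2\mu}\gamma A:D+2\xi(s-s_\gamma)_+-C\big(|\varepsilon(v)|^2+\gamma^{-2}\big).$$
Also by (5.4),
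$$-\xi N:\varepsilon(v)\ge-\xi(s-s_\gamma)-\xi s_Y\kappa/\gamma.$$
Insert both inequalities into (5.3) and use $2x_+-x=|x|$. It remains to absorb a term $C\nu_1\|v\|_V^2$, where $C$ does not depend on $\nu_1$.

Lemma 4.1 shows $|p|\le\frac{2\mu}{\kappa_1}|\varepsilon^D(v)|+C/\gamma$, and $2\mu/\kappa_1<1$. Test the difference of the equilibrium equations with $v$. Korn's inequality and the trace theorem give
$$\|v\|_V^2\le C\big(\|f-\bar f\|\,\|v\|+\|g\|^2+\gamma^{-2}\big).$$
Hence $C\nu_1\|v\|_V^2\le C'(\sqrt{\nu_1}+\nu_1/\nu_2)E^2+C'\gamma^{-2}$. For small $\nu_1$, the first term is at most $E^2/4$. ∎

We fix such a $\nu_1$. The next lemma shows that an angular oscillation of $s$ with frequency $n$ requires a deviation from the solution which is larger by the factor $n^2$.

**Lemma 5.3.** *Let $(u,p,z)$ be equilibrated with $p=|p|N(u)$. Let $\omega$ be measurable and $2\pi$-periodic, with mean zero and $|\omega|\le1$. Then, for all $n\in\mathbb N$,*
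$$\Big|\int_B\xi\,\omega(n\varphi)\,(s-s_Y)\Big|\le C\big(n^{-2}\mathcal E+\mathcal E^2\big).$$

*Proof.* By (5.4), we may replace $s-s_Y$ by $N:\varepsilon(v)$. Let $b=\operatorname{div}(\xi N)$. From $Ne_\varphi=0$ and $\nabla e_\varphi=-r^{-1}e_r\otimes e_\varphi$ we get
$$b\cdot e_\varphi=0,\qquad\operatorname{div}(\omega(n\varphi)\xi N)=\omega(n\varphi)b.$$
So it suffices to bound $(\omega(n\varphi)b,v)$.

Let $\Lambda$ be the periodic function of mean zero with $\Lambda''=\omega$, and put $\psi=\mu^{-1}n^{-2}\Lambda(n\varphi)r^2b$. Since $b\cdot e_\varphi=0$, no derivative of $\Lambda$ appears in $\operatorname{div}\psi$. Therefore
$$\mathcal L\psi=\omega(n\varphi)b+n^{-1}\Lambda'(n\varphi)b_1+n^{-2}\Lambda(n\varphi)b_0$$
with fixed $b_0,b_1\in C_c^\infty(\operatorname{int}B;\mathbb R^3)$. After an integration by parts in $\varphi$ in the middle term, the last two terms contribute at most $Cn^{-2}\|v\|_V$ when paired with $v$.

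By equilibrium,
$$-(\mathcal L\psi,v)=(f-\bar f,\psi)+2\mu(p,\varepsilon(\psi)).$$
Here $|\psi|\le Cn^{-2}$ and $|p:\varepsilon(\psi)|\le C(n^{-2}|p|+|pe_\varphi|)$. Finally, $|pe_\varphi|\le C|p||\varepsilon(v)|$ on $B$ by (5.4). ∎

## 6. Exact rates of convergence

In the rest of the paper, $k|_T$ depends only on $\varphi$. We specify only this profile, since a cut-off extends it to $\overline\Omega$ with the same bounds and regularity. Let
$$\hat k_n=\frac1\pi\int_0^{2\pi}k\cos(n\varphi)\,d\varphi,\qquad e_\gamma=\|z_\gamma-\bar z\|.$$

**Proposition 6.1.** *Let $\tilde k$ be a periodic $C^2$ function with values in $[k_1,k_2]$, and put*
$$K=\gamma^{-1}\|k-\tilde k\|_\infty+\gamma^{-2}\big(1+\|\tilde k''\|_\infty^2\big).$$
*There is $C_1\ge1$, independent of $k$, $\tilde k$, $\gamma$ and $n\in\mathbb N$, such that*
$$e_\gamma^2\le C_1K\qquad\text{and}\qquad|\hat k_n|/\gamma\le C_1\big(K+n^{-2}(e_\gamma+1/\gamma)\big).$$

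*Proof. Step 1. A competitor:* We claim that
$$\min\mathcal J_\gamma-\bar J\le\nu_1d_k/\gamma+CK.\tag{6.1}$$
Put $\zeta=2\mu+\tilde k-\|k-\tilde k\|_\infty\le\kappa$ and $y=(1+\|\zeta\|_{C^2})/\gamma$. Then $y^2\le CK$. If $y>1$, the claim follows by inserting $\bar z$. Otherwise let
$$u=(1+\zeta/\gamma)\bar u,\qquad p=2\mu\,\varepsilon^D(u)/\gamma,\qquad z=(-\mathcal Lu+2\mu\operatorname{div}p,\,0).$$
This triple is equilibrated and has $E\le Cy$. By (5.1) and (5.3),
$$J(u,z)-\bar J\le\frac{\nu_1}\gamma\Big(2\mu\int_TA:D-s_Y\int_B\xi\zeta\Big)+Cy^2\le\frac{\nu_1d_k}\gamma+CK.$$

From (5.1) and $-\gamma\le\zeta\le\kappa$ we also get $(s-s_\gamma)_+\le Cy^2$. Lemma 4.1 then shows $|p-P(\varepsilon(u))|\le Cy^2$. Hence $u$ is the smoothed displacement for a load within $Cy^2$ of $Rz$. As $G_\gamma$ is uniformly Lipschitz, $\mathcal J_\gamma(z)\le J(u,z)+Cy^2$. This proves (6.1).

*Step 2. The minimizer:* For $z_\gamma$ and its state, (6.1) and Proposition 5.2 give
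$$e_\gamma^2+\int_B\xi|s-s_\gamma|\le CK.$$
By Theorem 1.1(a), $\mathcal E\le C(e_\gamma+1/\gamma)$, and so $\mathcal E^2\le CK$. Since $\xi$ is axisymmetric,
$$\int_B\xi\cos(n\varphi)(s_\gamma-s_Y)=\frac{s_Y\hat k_n}{2\gamma}\int_B\xi.$$
Write $s_\gamma-s_Y=(s_\gamma-s)+(s-s_Y)$ and apply Lemma 5.3. ∎

*Proof of Theorem 1.2(a) and (b).* Consider a lacunary series
$$k(\varphi)=\frac{k_1+k_2}2+\sum_{j\ge1}a_j\cos(n_j\varphi)\tag{6.2}$$
with $a_j>0$ and $n_j\in\mathbb N$ subject to
$$4a_1<k_2-k_1,\qquad a_{j+1}\le\frac{a_j}{8C_1},\qquad a_1n_1^2\ge1,\qquad a_{j+1}n_{j+1}^2\ge2a_jn_j^2.\tag{6.3}$$
If $\tilde k$ is the $j$-th partial sum, then $K\le a_j/(4C_1\gamma)+5a_j^2n_j^4/\gamma^2$. For $\gamma\ge\gamma_j:=20C_1a_jn_j^4$ we thus have $C_1K\le a_j/(2\gamma)$. Proposition 6.1 with $n=n_j$ yields
$$\frac{a_jn_j^2}{2C_1\gamma}-\frac1\gamma\le e_\gamma\le\sqrt{a_j/\gamma}\qquad\text{for }\gamma\ge\gamma_j.\tag{6.4}$$

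For (a), let $\tau=4-2/\beta\in(0,2)$, $n_j=b^j$ and $a_j=b^{-j\tau}$. Conditions (6.3) hold for every sufficiently large integer $b$. The Weierstrass function (6.2) is Hölder continuous, and it is $C^1$ if $\tau>1$. For $\gamma_j\le\gamma<\gamma_{j+1}$, the frequency $n_j$ is comparable to $\gamma^{1/(4-\tau)}$. For large $\gamma$, both sides of (6.4) are then comparable to $\gamma^{-2/(4-\tau)}=\gamma^{-\beta}$.

For (b), fix the $a_j$ first. Then choose the $n_j$ successively so large that (6.3) holds and $\varpi(\gamma_j)+\gamma_j^{-1/2}\le\sqrt{a_j}/j$. At $\gamma=\gamma_j$, (6.4) gives $\gamma_j^{1/2}e_{\gamma_j}\ge c\sqrt{a_j}-\gamma_j^{-1/2}$, which proves the claim. ∎

**Remark 6.2.** Before any additional smoothing, the viscoplastic regularization of Herzog et al. [2012] amounts to $\varrho\in\sigma_0\partial|p|+p/\gamma$, up to a scaling of $\gamma$. This replaces $k$ by $k+1/\gamma$. Whenever $\sup k<k_2$, it therefore reproduces $\bar z$ exactly for large $\gamma$. The slow convergence above comes from regularizing the primal formulation.

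## 7. Lack of strong convergence of the multipliers

*Proof of Theorem 1.2(c).* We use the modulus of part (a) with $b$ large. Here $\tau<1/2$.

*Step 1. The weak limit:* Equation (3.1) splits into
$$(\mathbb C\varepsilon(w_\gamma)-2\mu\mathbf r_\gamma,\varepsilon(\psi))=-(u_\gamma-u_d,\psi),\qquad\pi_\gamma=2\mu\varepsilon^D(w_\gamma)-\kappa\mathbf r_\gamma.\tag{7.1}$$
We have $\bar p=0$ and $\bar\varrho=2\mu D$. By Lemma 3.1, a weak accumulation point satisfies $w=\nu_1\bar f$ and $\mathbf r=\vartheta N$, where we may take $\vartheta=0$ outside $B$.

Put $\Xi=2\mu\vartheta+\nu_1\xi$. The limit of (7.1) and the definition of $u_d$ give $\operatorname{div}(\Xi N^0)=0$ in $\operatorname{int}T$. Multiplying by $2N^0e_3$ shows that $\partial_3\Xi$ is a smooth multiple of $\Xi$. As $\Xi$ vanishes outside $B$, it vanishes identically. The accumulation point is thus unique, and on $B$
$$N:\mathbf r=-\frac{\nu_1\xi}{2\mu},\qquad N:\pi=-\nu_1\Big(\alpha-\frac{\kappa\xi}{2\mu}\Big).$$
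Fix an open axisymmetric solid torus $O\Subset\{\xi>0\}$. On $O$, both expressions lie between two negative constants.

*Step 2. A consequence of strong convergence:* Suppose that $\mathbf r_\gamma$ or $\pi_\gamma$ converges strongly along a sequence. Then both do, by (7.1) in the first case, and by (3.1) and the coercivity of $a$ in the second. From $\pi_\gamma=h_\gamma'(p_\gamma)\mathbf r_\gamma$ we get
$$N(u_\gamma):\pi_\gamma=H_\gamma'(|p_\gamma|)\,N(u_\gamma):\mathbf r_\gamma.$$
So $H_\gamma'(|p_\gamma|)$ converges in measure on $O$ to $(N:\pi)/(N:\mathbf r)$. For a suitable $C_2$, the sets
$$O_\gamma=\{x\in O:0<H_\gamma'(|p_\gamma|)<C_2\}$$
therefore satisfy $|O\setminus O_\gamma|\to0$.

Let $\gamma>C_2$. On $O_\gamma$ we have $|p_\gamma|\in I_\gamma$, and concavity gives $0\le\sigma_0-H_\gamma(|p_\gamma|)\le C_2\gamma^{-2}$. With (3.3) it follows that
$$s=s_\gamma+O(\gamma^{-2}),\qquad p_\gamma=2\mu\,\varepsilon^D(u_\gamma)/\gamma+O(\gamma^{-2})\quad\text{on }O_\gamma.\tag{7.2}$$

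*Step 3. Partial regularity:* We adapt an argument for laminates, cf. Chipot et al. [1986]. Let $\sigma_\gamma=\mathbb C\varepsilon(u_\gamma)-2\mu P(\varepsilon(u_\gamma))$. This stress law is Lipschitz and strongly monotone in the strain, uniformly in $x$ and $\gamma$. On $T$ it depends on $x$ only through $\varphi$.

For small $|\epsilon|$, let $u^\epsilon(x)$ be either $u_\gamma(x+\epsilon e_3)$ or $u_\gamma((1+\epsilon)x)/(1+\epsilon)$. Both transformations preserve $\varphi$. Hence $u^\epsilon$ solves the same equation in $\operatorname{int}B$, with a right-hand side within $C|\epsilon|$ of $f_\gamma$ in $H^{-1}$. Moreover $\|u^\epsilon-u_\gamma\|_{L^2(B)}\le C|\epsilon|$.

Test the difference of the equations with $u^\epsilon-u_\gamma$ times a squared cut-off. Korn's inequality gives $\|u^\epsilon-u_\gamma\|_{H^1(O)}\le C|\epsilon|$. Since $x\cdot\nabla=r\partial_r+x_3\partial_3$, the $r$- and $x_3$-derivatives of $\nabla u_\gamma$ and of $\sigma_\gamma$ are bounded in $L^2(O)$. The equation $-\operatorname{div}\sigma_\gamma=f_\gamma$ then bounds $(\partial_\varphi\sigma_\gamma)e_\varphi$. Thus
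$$(\partial_ru_\gamma,\ \partial_3u_\gamma,\ \sigma_\gamma e_\varphi)\quad\text{is bounded in }H^1(O).\tag{7.3}$$

Let $\mathbb C_\gamma\varepsilon=\mathbb C\varepsilon-4\mu^2\varepsilon^D/\gamma$, which is uniformly coercive for large $\gamma$. The linear map
$$M\mapsto\big(Me_r,\ Me_3,\ (\mathbb C_\gamma\operatorname{sym}M)e_\varphi\big)$$
on $3\times3$ matrices is then invertible. Indeed, an element of its kernel has the form $d\otimes e_\varphi$ and satisfies $\operatorname{sym}M:\mathbb C_\gamma\operatorname{sym}M=0$. The inverse is smooth in $x$, uniformly in $\gamma$.

Let $M_\gamma$ be the preimage of the triple (7.3). It is bounded in $H^1(O)$, and $M_\gamma=\nabla u_\gamma+O(\gamma^{-2})$ on $O_\gamma$ by (7.2). Using (7.2) once more, the function $k_\gamma=\gamma\big(|(\operatorname{sym}M_\gamma)^D|/s_Y-1\big)-2\mu$ satisfies
$$\|\nabla k_\gamma\|_{L^2(O)}\le C\gamma,\qquad|k-k_\gamma|\le C/\gamma\ \text{ on }O_\gamma.\tag{7.4}$$

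*Step 4. The contradiction:* Choose $n=b^j$ with $\gamma^2\le n<b\gamma^2$, and consider increments under the rotation $\varphi\mapsto\varphi+\pi/n$. The $j$-th term of (6.2) has the increment $-2n^{-\tau}\cos(n\varphi)$. For large $b$, the other terms together contribute at most $(2\pi b^{\tau-1}+4b^{-\tau})n^{-\tau}\le n^{-\tau}/2$.

So the increment of $k$ has modulus at least $n^{-\tau}/2$ on two thirds of $O$. By (7.4) and $|O\setminus O_\gamma|\to0$, the increment of $k_\gamma$ has modulus at least $n^{-\tau}/2-C/\gamma$ on half of $O$. On the other hand, its $L^2$ norm is at most $C\gamma/n$. Hence $\gamma^{-2\tau}\le C/\gamma$ along the sequence, which is impossible for $\tau<1/2$. ∎

## 8. General smoothing functions

*Proof of Theorem 1.3.* Let $t_i(s)=t(s,k_i)$ and $\eta=t_1(s_Y)$. For any $k$ and any smoothed state we have on $B$
$$\eta\le\frac{\kappa_2}{\kappa_1}t(s_Y,k)\le\frac{\kappa_2}{\kappa_1}\big(|p|+|\varepsilon(v)|\big).$$
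Therefore
$$\eta\le C\mathcal E.\tag{8.1}$$
Since $L\ge1$, we may assume $\eta\le\eta_0$. The constant $\eta_0>0$ is independent of $h$ and will be fixed last.

*Step 1. A scalar problem:* The functions $\phi_i(s)=t_i(s)-\theta(s-s_Y)$ are convex. Because $t_i\ge t_\infty$, they satisfy $\phi_i\ge\theta|s-s_Y|$. Let $s_*$ minimize $\phi_1+\phi_2$, and put
$$\bar\phi=\tfrac12(\phi_1+\phi_2)(s_*),\qquad t_*=t_1(s_*),\qquad t_{**}=t_2(s_*)\le t_*.$$
Comparison with $s_Y$ gives $|s_*-s_Y|\le\eta/\theta$. With (3.3) it follows that
$$c/L\le\frac{2\mu s_*}{\kappa_1+L}\le t_*\le C\eta.\tag{8.2}$$

Set $s_2=s_*+\Delta t_*$, so that $t_2(s_2)=t_*$. If $t_*-t_{**}\le\theta\Delta t_*/2$, set $s_1=s_*$. Otherwise set $s_1=s_*-\Delta t_{**}$, so that $t_1(s_1)=t_{**}$. The quantity $\phi_1(s_1)+\phi_2(s_2)-2\bar\phi$ equals $t_*-t_{**}-\theta\Delta t_*$ in the first case, and $-\theta\Delta(t_*-t_{**})$ in the second. Since $\theta\Delta<1$, both cases give
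$$\tfrac12\big(\phi_1(s_1)+\phi_2(s_2)\big)\le\bar\phi-\epsilon_0t_*.\tag{8.3}$$

*Step 2. The material:* Let $0<\delta\le\min(1,\delta_0)$. Let $\omega$ be smooth and $2\pi$-periodic with values in $[0,1]$, equal to $0$ on $[-\pi,0]$ and to $1$ on $[\delta,\pi-\delta]$. For $n\in\mathbb N$ with $n^4t_*\le1$, define on $T$
$$k=k_1+(k_2-k_1)\omega(n\varphi),\qquad\hat s=s_1+(s_2-s_1)\omega(n\varphi).$$
Then $2\mu\hat s\le\kappa t_*+H(t_*)$, so that $t(\hat s,k)\le t_*$. Below, $C_\delta$ may depend on $\delta$ while $C$ does not, and $\eta_0$ is small in terms of $\delta$.

We may assume $s_*\ge s_Y-\delta/4$. By convexity of $t$, the map $P$ then has Lipschitz constant at most $4t_*/\delta$ on $\{|\varepsilon^D|\le s_Y-\delta/2\}$. Globally its constant is at most $1$. Distinguishing whether $|\varepsilon(v)|\le\delta/2$, we find for every $u\in V$
$$|P(\varepsilon(u))-P(\varepsilon(\bar u))|\le C_\delta\big(t_*^2+|\varepsilon(v)|^2\big)\quad\text{on }T\setminus B_\delta.\tag{8.4}$$
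We abbreviate $I_0=X\bar\phi+\int_{T\setminus B_\delta}A:P(\varepsilon(\bar u))$.

*Step 3. Lower bound at the minimizer:* Let $i=1$ where $n\varphi\in[-\pi,0]$ modulo $2\pi$, and $i=2$ elsewhere. Then $|p|\ge t_i(s)$. By (5.4), the integrand in (5.3) is at least $\chi\alpha\phi_i(s)-C|p||\varepsilon(v)|$ on $B$. On $B_\delta\setminus B$ it is at least $-C|p||\varepsilon(v)|$.

Since $s_*>0$ minimizes $\phi_1+\phi_2$, there are subgradients $l_i\in\partial\phi_i(s_*)$ with $l_1+l_2=0$ and $|l_i|\le1$. We use $\phi_i(s)\ge\phi_i(s_*)+l_i(s-s_*)$. As a function of $n\varphi$, the slope $l_i$ has mean zero. Moreover, $\chi\alpha=\xi/\theta$ is axisymmetric. Lemma 5.3 and (8.4) therefore give
$$\frac{J(u_h,z_h)-\bar J}{\nu_1}\ge I_0-C_\delta\big(n^{-2}\mathcal E+\mathcal E^2\big),\tag{8.5}$$
where $\mathcal E$ refers to the minimizer.

*Step 4. A competitor:* Let
$$\hat u=\frac{\hat s}{s_Y}\bar u,\qquad\hat p=P(\varepsilon(\hat u)),\qquad\hat z=(-\mathcal L\hat u+2\mu\operatorname{div}\hat p,\,0).$$
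The field $\hat p$ is Lipschitz with compact support. So $\hat z\in U$, and $(\hat u,\hat p)$ is its smoothed state. With $y=\eta+n^2t_*\le C\sqrt{\eta_0}$ we have $\|\hat u-\bar u\|_{C^2}\le C_\delta y$.

Put $\varsigma=|\varepsilon^D(\hat u)|$ and $d=s_Y-|D|$. By (5.1),
$$\varsigma\le\hat s+C_\delta n^2t_*^2\ \text{ on }T,\qquad\varsigma+d/2\le\hat s+t_*\ \text{ on }B_\delta.\tag{8.6}$$
In particular $|\hat p|\le2t_*$.

We next estimate $\nabla\hat p$. Outside $B_\delta$, the Lipschitz bound from Step 2 and $|\partial_kt|\le t/\kappa$ give $|\nabla\hat p|\le C_\delta y$. On $B_\delta$,
$$|\nabla\hat p|\le C_\delta y+t'\,|\nabla d|,$$
where $t'\le1$ is the right derivative of $t(\cdot,k)$ at $\varsigma$. Convexity and (8.6) show $t'd/2\le t(\hat s+t_*,k)\le2t_*$. The function $s_Y^2-|D|^2$ is nonnegative on $\mathbb R^3$ and has bounded second derivatives, so $|\nabla d|^2\le Cd$ on $B_{\delta_0}$. Thus $(t'|\nabla d|)^2$ is at most $Ct_*$ and vanishes on $B$. Altogether,
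$$\|\nabla\hat p\|^2\le C_\delta y^2+Ct_*|B_\delta\setminus B|.$$
The same bound holds for the term $E^2$ in (5.3).

On $B$, by (5.1), (5.4) and (8.6), the integrand in (5.3) is at most
$$(1-\chi)\alpha t_*+\chi\alpha\big[t(\hat s,k)-\theta(\hat s-s_Y)\big]+C_\delta y^2.$$
The bracket equals $\phi_1(s_1)$ where $i=1$. Where $i=2$, it is at most $\phi_2(s_2)+\theta(s_2-\hat s)$. By (8.3), its angular mean is at most $\bar\phi-\epsilon_0t_*+C\delta t_*$. On $B_\delta\setminus B$ the integrand is at most $Ct_*$, and on $T\setminus B_\delta$ we use (8.4). With (5.2) we obtain
$$\frac{J(\hat u,\hat z)-\bar J}{\nu_1}\le I_0-\frac{\epsilon_0X}2t_*+C\big(\delta+|B_\delta\setminus B|\big)t_*+C_\delta y^2.\tag{8.7}$$

*Step 5. Choice of the parameters:* The measure $|B_\delta\setminus B|$ tends to zero with $\delta$. Fix $\delta$ such that $C(\delta+|B_\delta\setminus B|)\le\epsilon_0X/4$. The optimality of $z_h$, together with (8.5), (8.7) and (8.1), gives
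$$t_*\le C_3\big(n^{-2}\mathcal E+\mathcal E^2+n^4t_*^2\big)$$
with $C_3\ge1$ independent of $h$ and $n$. Take $n=\lfloor(2C_3t_*)^{-1/4}\rfloor$, which is at least $1$ if $\eta_0$ is small. Then $t_*\le C(\mathcal E\sqrt{t_*}+\mathcal E^2)$. Hence $\mathcal E\ge c\sqrt{t_*}$, and (8.2) completes the proof. ∎

**Remark 8.1.** The constants in Theorem 1.1(a) and (b) are uniform over our family. Huber smoothing therefore attains the optimal worst-case order $L^{-1/2}$.

Other common choices do not. Consider $H(t)=\sigma_0t\,(t^2+\sigma_0^2/L^2)^{-1/2}$, as in Bercovier and Engelman [1980]. In Step 1, one of the slopes $t_i'(s_*)$ is at least $\theta$. By (3.3) and concavity, $H'(t_*)\le2\mu/\theta$. For large $L$ this forces $t_*\ge cL^{-2/3}$, so the lower bound of Theorem 1.3 improves to $cL^{-1/3}$.

## Appendix A. Proof of Lemma 5.1

*Step 1. A field on the yield surface:* The implicit function theorem, applied to $F'$, provides a smooth function $F$ near $0$ with
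$$3+(1-\tau^2)F'=2\sqrt{1-\tau^2(F')^2},\qquad F(0)=0,\quad F'(0)=-1.$$
Near the circle $\{r=1,\ x_3=0\}$, put $\tau=x_3/r$ and
$$u^0=\big(rF(\tau)+2rx_3\big)e_r+\big(x_3F(\tau)+x_3^2-r^2+3r-2\big)e_3.$$
The nonzero components of its strain are
$$\varepsilon_{\varphi\varphi}=F+2x_3,\quad\varepsilon_{rr}=\varepsilon_{\varphi\varphi}-\tau F',\quad\varepsilon_{33}=\varepsilon_{\varphi\varphi}+\tau F',\quad2\varepsilon_{r3}=3+(1-\tau^2)F'.$$
Hence $\operatorname{div}u^0=3F+6x_3$. With $\beta_0=\arcsin(-\tau F')$,
$$D^0:=\varepsilon^D(u^0)=\sin\beta_0\,(e_r\otimes e_r-e_3\otimes e_3)+2\cos\beta_0\;e_r\odot e_3.$$
Thus $(D^0)^2=I-e_\varphi\otimes e_\varphi$ and $|D^0|^2=2$.

Since $|D^0|$ is constant,
$$D^0:\varepsilon(\mathcal Lu^0)=-\mu|\nabla D^0|^2+(\lambda+\mu)\,D^0:\nabla^2\operatorname{div}u^0.$$
On the circle we have $\partial_rD^0=0$ and $|\partial_3D^0|^2=|\partial_\varphi D^0|^2=2$. Moreover, $D^0:\nabla^2\operatorname{div}u^0=6\,\partial_r\partial_3F(x_3/r)=6$ there. So on the circle
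$$D^0:\varepsilon(\mathcal Lu^0)=2(3\lambda+\mu)>0.$$

*Step 2. The cut-off:* Let $y=(r-1)e_r+x_3e_3$. Taylor expansion gives $u^0=x_3e_r+(r-1)e_3+O(|y|^2)$, and hence $D^0u^0=y+O(|y|^2)$. Choose $T=\{|y|\le d_1\}$ so thin that on $T$
$$y\cdot D^0u^0\ge\tfrac12|y|^2,\qquad|u^0|\le2|y|,\qquad D^0:\varepsilon(\mathcal Lu^0)>0.$$

Take a smooth nonincreasing function $\eta$ of $|y|$ which equals $1$ exactly on some interval $[0,d_0]$ with $d_0>0$, vanishes beyond $d_1/2$, and satisfies $b:=-|y|\,\eta'\le1/8$. A slowly varying function of $\log|y|$ has these properties. Since $\nabla\eta=-b\,y/|y|^2$,
$$|\varepsilon^D(\eta u^0)|^2\le2\eta^2+2\eta\,\nabla\eta\cdot D^0u^0+|\nabla\eta|^2|u^0|^2\le2\eta^2-\eta b+4b^2.$$
The right-hand side is at most $2\eta^2$ if $\eta\ge1/2$, and less than $1$ otherwise. It is therefore less than $2$ outside $B=\{|y|\le d_0\}$. On $B$, the fields $\eta u^0$ and $u^0$ agree together with all their derivatives.

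Finally, set $\bar u(x)=2^{-1/2}s_Y\,l\,(\eta u^0)(x/l)$, with $l>0$ so small that $lT\subset\Omega$. Replace $B$ and $T$ by $lB$ and $lT$, and put $N^0(x)=2^{-1/2}D^0(x/l)$. ∎
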